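# Limits of Linear Independence as a Guide to Ensemble Size: Optimal Guarantees for Independent Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bektas and Can size an ensemble so that it contains $m$ linearly independent votes with probability 0.999, where $m$ is the number of class labels. Their formula uses the probabilities $p_k$ that a vote falls in a $k$-dimensional space. We treat these probabilities as upper bounds and ask for the smallest size that they guarantee. The formula is optimal when classifiers may react to earlier votes. For independent classifiers, we show that the largest factor by which it can be improved is $\Theta(\log m)$. The $p_k$ define a histogram, and the formula measures its total area. We construct classifiers whose required number is proportional to the largest rectangle under the histogram. For every choice of the $p_k$, this is tight up to a constant among votes that are generic on a random support, and up to $O(\log\log m)$ among all votes. When the $p_k$ are concave in $k$, we find the optimal guarantee exactly.

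## 1 Introduction

Each component of an ensemble costs memory and time, so one wants the smallest ensemble that meets a given target. In the geometric view of weighted voting, votes are vectors and the ensemble outputs a linear combination of them [1, 2]. Bonab and Can recommend one classifier per class label [2]. Bektas and Can observe that votes may be linearly dependent, and compute how many classifiers compensate for this [3, 4].

Their computation adds up a waiting time for each new dimension. Independent votes, however, can make progress on many dimensions during the same period. We measure how much this saves in the worst case.

This study makes four contributions. (1) We construct classifiers that give a lower bound on every sizing rule based on the dependence probabilities. (2) We match this bound up to a constant for hard votes and generic soft votes, and up to $O(\log\log m)$ for arbitrary votes. (3) We solve the concave case exactly. (4) We show that the size in [3] can exceed the optimal size by a factor of order $\log m$, and by no more. All upper bounds allow the classifiers to have different distributions.

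Section 2 reviews earlier work. Section 3 proves the bounds, and Section 4 compares them on examples.

## 2 Related Works

Fix an instance. A vote is a point of the probability simplex $\Delta\subset\mathbb R^m$, where $m\ge2$. The vertices of $\Delta$ are the ideal vectors of the classes. If the votes span $\mathbb R^m$, then suitable weights reproduce any ideal vector. Bektas and Can [3] assign this event the probability

$$
\prod_{i=1}^{m-1}(1-p_i)\ \sum_{k=0}^{n-m}\ \sum_{x_1+\dots+x_{m-1}=k}\ \prod_{j=1}^{m-1}p_j^{x_j}. \tag{1}
$$

Their later paper [4] retains this formula and adds a closed-form approximation.

Exposing one vector at a time is also standard in coding theory. The quantities $1-p_k$ correspond to normalized generalized Hamming weights, which Didier uses to bound erasure probabilities [5]. Karger bounds the time needed to sample a basis of a matroid [6]. In the notation of Section 3, applying his bound along the principal partition gives a size of order $\max_s(s+1)h_s$. Our general upper bound is never worse than this size or the size from (1), up to a constant. It can beat both by a factor of order $\log m$.

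Recent work identifies the distributions that span fastest in symmetric settings [7, 8]. We seek the slowest ones under given constraints. Our exact result uses the Lorentzian polynomials of Brändén and Huh [9], which Kovačević applies to sampled ranks [7]. Our key lemma is a dimension-capped version of the maximization behind principal partitions and Harder–Narasimhan filtrations [10]. Counting light objects after removing dense parts is an idea from code sparsification [11].

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Numbers of class labels and classifiers |
| $S_i$ | Vote of classifier $i$ |
| $p_k$ | Upper bound on the probability of any $k$-dimensional subspace |
| $q_j=1-p_{m-j}$ | Lower bound on the probability of leaving a subspace of codimension $j$ |
| $\ell$ | $\lfloor\log_2m\rfloor$ |
| $n_{\rm BC}$ | Least $n$ for which (1) is at least 0.999 |
| $n^*$, $n^*_g$ | Optimal sizes for arbitrary votes and for generic votes |

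## 3 What the Dependence Probabilities Can Guarantee

No distribution gives the same positive probability to all $k$-dimensional subspaces with $k<m$, because almost every such subspace has probability zero. We therefore read $p_k$ as an upper bound. This reading makes (1) a valid guarantee. It differs from the empirical averages used in the experiments of [3].

*Definition:* A **profile** is a sequence $0=p_0\le p_1\le\dots\le p_{m-1}<p_m=1$. A random vote $S$ is **admissible** if

$$\Pr(S\in U)\le p_{\dim U}\quad\text{for every linear subspace }U.$$

Let $n^*$ be the least $n$ such that any $n$ independent admissible votes span $\mathbb R^m$ with probability at least 0.999.

The support of a vote is the set of classes with nonzero score. A vote is **generic** if, given its support, it has a density on the corresponding face of $\Delta$. The support may have any distribution, and hard votes count as generic. Define $n^*_g$ like $n^*$, but for generic votes only. Then $m\le n_g^*\le n^*$.

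*Definition:* The **histogram** of a profile has heights $h_s=2^s/q_{2^s}$ for $0\le s\le\ell$. Put

$$
\mathrm{Area}=\sum_{s=0}^{\ell}h_s,\qquad
\mathrm{Stair}=\max_{b}\sum_{j=0}^{b}\ \min_{j\le s\le b}h_s,\qquad
\mathrm{Rect}=\max_{a\le b}\,(b-a+1)\min_{a\le s\le b}h_s .
$$

Since $\min_{j\le s\le b}h_s\le \mathrm{Rect}/(b-j+1)$, we have

$$
\mathrm{Rect}\le \mathrm{Stair}\le \mathrm{Area}\le(\ell+1)\,\mathrm{Rect},
\qquad \mathrm{Stair}\le(1+\ln(\ell+1))\,\mathrm{Rect}. \tag{2}
$$

Theorem 1 identifies what formula (1) measures.

***Theorem 1:*** *We have $\mathrm{Area}/4\le n_{\rm BC}\le33\,\mathrm{Area}$. Among sequences in which each vote is admissible conditionally on the earlier votes, the minimum spanning probability is exactly (1).*

*Proof:* Formula (1) equals $\Pr(T\le n)$, where $T$ is a sum of independent geometric variables with success probabilities $q_1,\dots,q_m$. Grouping $\mathbb ET=\sum_j1/q_j$ dyadically gives $\mathrm{Area}/2\le\mathbb ET\le\mathrm{Area}$. Also $\operatorname{Var}T\le(\mathbb ET)^2$. Chebyshev's inequality gives $\Pr(T>33\,\mathbb ET)<0.001$, and the Paley–Zygmund inequality gives $\Pr(T>\mathbb ET/2)\ge1/8$. This proves the first claim.

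At rank $k$, a conditionally admissible vote raises the rank with probability at least $1-p_k$. Coupling with the chain that has exactly these probabilities shows that (1) is a lower bound.

For equality, draw $S_1$ uniformly from $\Delta$. Before each later vote, choose a complete flag $U_1\subset\dots\subset U_m$ that starts at $\operatorname{span}(S_1)$ and includes the current span. With probability $p_i-p_{i-1}$, draw the vote uniformly from $U_i\cap\Delta$. Almost surely $S_1$ is interior to $\Delta$, so $U_i\cap\Delta$ spans $U_i$. A subspace $U$ then has probability $p_i$, where $i$ is the largest index with $U_i\subseteq U$, or $i=0$ if there is none. The vote is thus admissible, and a current span of dimension $k$ has probability exactly $p_k$. ∎

*Discussion:* Any improvement on (1) must use the independence of the classifiers. The next construction limits what independence can give.

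***Theorem 2:*** *For every profile, $n^*\ge n^*_g\ge\mathrm{Rect}/68$. The bound holds even for identically distributed votes.*

*Proof:* Take $a\le b$ and $0<h\le\min_{a\le s\le b}h_s$. Write $\omega=b-a+1$.

First suppose that $2^{b+2}\le h$. Then $2^b<m$, since $2^b=m$ would give $h_b=m$. Call $2^b$ of the classes rare and the others common. Put $\lambda=2/h$, and choose a support as follows:

- For each rare class, with probability $\lambda$, take that class and all common classes.
- With probability $2^a\lambda$, take all classes.
- Otherwise, take only the common classes.

These probabilities are valid because $(2^a+2^b)\lambda\le1$. The vote is uniform on the chosen face.

We check admissibility. A subspace of codimension $j\ge1$ with positive probability contains all common ideal vectors. Hence $j\le2^b$, and the subspace omits at least $j$ rare ideal vectors. The vote leaves it with probability at least $(2^a+j)\lambda$. If $j\le2^a$, then $q_j\le2^a/h$. Otherwise, rounding $j$ up to a power of two gives $q_j\le2j/h$. In both cases $(2^a+j)\lambda\ge q_j$.

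Now draw $n\le\omega h/64$ votes, so that $n\lambda\le\omega/32$. Let $Y$ count the rare classes that occur in no vote of the first kind. Let $G$ count the votes of the second kind. Modulo the common classes, the rank is at most $2^b-Y+G$. The votes therefore fail to span if $Y>G$.

Since $\lambda\le1/2$,

$$
\mathbb EY=2^b(1-\lambda)^n\ge2^b4^{-n\lambda}\ge2^{a-1+15\omega/16}>0.9,
\qquad \mathbb EG\le2^a\omega/32 .
$$

The indicators counted by $Y$ are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. The Paley–Zygmund and Markov inequalities give

$$
\Pr\Big(Y>\frac{\mathbb EY}2\Big)\ge\frac{\mathbb EY}{4(1+\mathbb EY)}>0.11,
\qquad
\Pr\Big(G\ge\frac{\mathbb EY}2\Big)\le\frac\omega8\,2^{-15\omega/16}<0.07 .
$$

The failure probability exceeds 0.04. Hence $\omega h\le64n^*_g$.

Finally, suppose that $b>b':=\lfloor\log_2h\rfloor-2$. The part of the rectangle over $[a,b']$, if nonempty, has area at most $64n^*_g$ by the first case. The rest has area at most

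$$h(b-b')\le2^{b'+3}\,2^{b-b'-1}\le4m\le4n^*_g .$$

Every rectangle therefore has area at most $68n_g^*$. ∎

*Discussion:* No rule that sees only the profile can safely recommend fewer than $\mathrm{Rect}/68$ classifiers. To approach this bound, we isolate in advance a small space of directions that the votes cover slowly.

Given admissible votes $S_1,\dots,S_n$, let $\mu$ be the average of their distributions. For a subspace $B$, define its weight by $w(B)=1-\mu(B^\perp)$. Admissibility gives $w(B)\ge q_{\dim B}$.

***Lemma:*** *For every subspace $A$ and every $0\le i\le\ell$, there is a subspace $C\subseteq A$ with $\dim C<2^i$ such that, for all subspaces $B\subseteq A$,*

$$
w(B+C)-w(C)\ \ge\ \frac{\min\{\dim((B+C)/C),\,2^i\}}{2h_i}. \tag{3}
$$

*The same holds with $A$, $B$ and $C$ restricted to coordinate subspaces.*

We call $C$ a **core** of $A$ at scale $i$.

*Proof:* Choose $C\subseteq A$ to maximize $\dim C/(2h_i)-w(C)$ subject to $\dim C<2^i$. The maximum exists because Grassmannians are compact and $w$ is lower semicontinuous by Fatou's lemma. Comparison with the zero subspace gives $w(C)\le q_{2^i}/2$.

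If $\dim(B+C)<2^i$, then (3) follows from maximality. Otherwise $w(B+C)\ge q_{2^i}$, so the left side of (3) is at least $q_{2^i}/2=2^i/(2h_i)$. The coordinate case is identical. ∎

***Theorem 3:*** *For every profile, $n_g^*\le\lceil288\,\mathrm{Rect}\rceil$.*

*Proof:* Write $R=\mathrm{Rect}$. Identify a set $N$ of classes with its coordinate subspace. Then $w(N)$ is the probability under $\mu$ that the support meets $N$. We first show that

$$
\#\{N:w(N)\le W\}\le e^{11RW}\qquad\text{whenever }RW\ge1. \tag{4}
$$

Let $a$ be the least scale with $q_{2^a}>2W$, and put $a=\ell+1$ if there is none. Then $2^a\le4RW$. This is clear for $a=0$. For $a\ge1$ it follows from $2^{a-1}=h_{a-1}q_{2^{a-1}}\le2RW$.

For $k\ge0$, consider the block of $2^k$ scales

$$I_k=[a+2^k-1,\ a+2^{k+1}-2].$$

Let $I_K$ be the first block not contained in $[0,\ell]$. For each $k<K$, the definition of $R$ gives a scale $i_k\in I_k$ with $h_{i_k}\le R/2^k$.

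Let $C_K$ be the set of all classes. For $k=K-1,\dots,0$, let $C_k$ be a coordinate core of $C_{k+1}$ at scale $i_k$. Then

$$|C_k|<2^{a+2^{k+1}-2}\qquad(0\le k\le K).$$

Suppose $w(N)\le W$, and put $N_k=N\cap(C_{k+1}\setminus C_k)$. The events "the support meets $N_k$ and misses $C_k$" are disjoint, and each implies that the support meets $N$. By (3),

$$
W\ge\sum_{k<K}\big(w(N_k\cup C_k)-w(C_k)\big)\ge\sum_{k<K}\frac{\min\{|N_k|,2^{i_k}\}}{2h_{i_k}} .
$$

A term with $|N_k|\ge2^{i_k}$ would equal $q_{2^{i_k}}/2>W$, which is impossible. Hence $\sum_k2^k|N_k|\le2RW$.

Give each set $N$ the value $32^{2RW-\sum_k2^k|N_k|}$. This value is at least 1 for the sets counted in (4). Its sum over all sets is

$$
2^{|C_0|}\,32^{2RW}\prod_{k<K}\big(1+32^{-2^k}\big)^{|C_{k+1}|}
\le2^{14RW}\exp\Big(2^{a-2}\sum_{k\ge0}2^{-2^k}\Big)\le e^{11RW}.
$$

This proves (4).

Now take $n\ge288R$ independent admissible generic votes, and condition on their supports. Suppose the classes can be matched to distinct votes whose supports contain them. The determinant of these $m$ votes is a polynomial on the product of their faces. It equals $\pm1$ at the vertex given by the matching, so it is nonzero almost surely. By Hall's theorem, failure to span therefore requires, almost surely, a nonempty set $N$ met by fewer than $|N|$ supports.

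Unconditionally, the number of supports meeting $N$ is a sum of independent indicators with mean $nw(N)$. Rounding $|N|$ down to a power of two gives $w(N)\ge|N|/(2R)$. By Chernoff's bound, $N$ violates Hall's condition with probability at most $e^{-nw(N)/8}$.

Group the nonempty sets by $j=\lfloor2Rw(N)\rfloor\ge1$. By (4) with $W=j/R$, group $j$ has at most $e^{11j}$ members. Each violates Hall's condition with probability at most $e^{-18j}$. The failure probability is at most $\sum_{j\ge1}e^{-7j}<0.001$. ∎

*Discussion:* Theorems 2 and 3 give $n_g^*=\Theta(\mathrm{Rect})$ for every profile. Arbitrary votes can have dependencies that their supports do not reveal, so this count does not apply to them. We instead follow the unspanned directions over time, inside and outside a core simultaneously.

***Theorem 4:*** *For every profile, $n^*\le\lceil136\,\mathrm{Stair}\rceil$.*

*Proof:* We begin with a standard Poisson comparison. Let votes with distribution $\mu$ arrive as a Poisson process of rate 1. Let $K_t$ be the orthogonal complement of their span at time $t$.

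The arrivals up to time $n$ are distributed as independent Poisson(1) numbers of independent copies of each $S_i$. With all other votes fixed, the expected rank is concave in the number of copies of $S_i$. By Jensen's inequality, replacing each Poisson number by 1 cannot lower the expected rank. Hence

$$
\Pr(S_1,\dots,S_n\text{ do not span})\le\mathbb E\dim K_n. \tag{5}
$$

For $0\le a\le s\le\ell+1$, define

$$
L(a,s)=\max_{a\le b<s}\ \sum_{j=a}^b\ \min_{j\le r\le b}h_r,
\qquad
d(a,s)=2^a-1+\sum_{i=a}^{s-1}\lfloor2^{2a-i-1}\rfloor,
$$

with $L(a,a)=0$. Note that $d(a,s)<2^{a+1}$ and $d(0,s)=0$. Put $\eta=\sqrt8\,e^{-8}$.

**Claim.** If $\dim A<2^s$ and $t\ge136L(a,s)$, then

$$
\mathbb E\big(\dim(A\cap K_t)-d(a,s)\big)_+\le\sum_{r=a}^{s-1}\eta^{r+1}. \tag{6}
$$

We use induction on $s-a$. The case $s=a$ is immediate. Otherwise, let $i$ minimize $h_i$ over $a\le i<s$, and put $\omega=i-a+1$. The choice of $i$ gives

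$$
L(a,s)\ge L(a,i),\qquad L(a,s)\ge L(i+1,s)+\omega h_i. \tag{7}
$$

Let $C$ be a core of $A$ at scale $i$. Put $\tau=136\,\omega h_i$ and $t_0=t-\tau$.

At time $t_0$, choose a subspace $B\subseteq A\cap K_{t_0}$ of dimension $\min\{2^{i+2},\dim(A\cap K_{t_0})\}$. Let $Z$ be its codimension in $A\cap K_{t_0}$. Define

$$B_u=B\cap K_{t_0+u},\qquad X_u=\dim((B_u+C)/C).$$

The space $B_\tau$ has codimension at most $Z$ in $A\cap K_t$. Therefore

$$
\dim(A\cap K_t)\le\dim(C\cap K_t)+Z+X_\tau. \tag{8}
$$

We bound the three terms in turn.

*The core.* The space $C$ is deterministic and has dimension less than $2^i$. By (7) and induction,

$$\mathbb E\big(\dim(C\cap K_t)-d(a,i)\big)_+\le\sum_{r=a}^{i-1}\eta^{r+1}.$$

*The excess at time $t_0$.* We have $t_0\ge136L(i+1,s)$ and $d(i+1,s)<2^{i+2}$. By induction,

$$\mathbb EZ\le\sum_{r=i+1}^{s-1}\eta^{r+1}.$$

*The quotient.* The process $X_u$ never increases. It drops by one whenever a vote is orthogonal to $C$ but not to $B_u$. Such votes arrive at rate $w(B_u+C)-w(C)$. By (3) and $X_u\le2^{i+2}$, this rate is at least $X_u/(8h_i)$. For every integer $k\ge1$, it follows that

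$$\frac{d}{du}\,\mathbb E\binom{X_u}{k}\le-\frac{k}{8h_i}\,\mathbb E\binom{X_u}{k}.$$

Take $x=\lfloor2^{2a-i-1}\rfloor$ and $k=x+1$. Then $k>2^{i+1-2\omega}$, so

$$
\mathbb E(X_\tau-x)_+\le\mathbb E\binom{X_\tau}{k}
\le\Big(\frac{e\,2^{i+2}e^{-17\omega}}{k}\Big)^k
\le\big(2e\,4^\omega e^{-17\omega}\big)^k\le\eta^{2\omega k}.
$$

Since $2^y\ge y+1$ for every integer $y$, we have $k\ge i+2-2\omega$. Thus $2\omega k\ge2\omega+k-1\ge i+1$, and the last bound is at most $\eta^{i+1}$.

Because $d(a,s)\ge d(a,i)+x$, inserting the three bounds into (8) proves the claim.

Apply (6) with $A=\mathbb R^m$, $a=0$ and $s=\ell+1$. For $n\ge136\,\mathrm{Stair}$, it gives $\mathbb E\dim K_n\le\eta/(1-\eta)<0.001$. The theorem follows from (5). ∎

*Discussion:* By (2) and Theorem 2, the staircase determines $n^*$ within a factor $O(\log\log m)$ for every profile. When the heights are nonincreasing, $\mathrm{Stair}=\mathrm{Rect}$ and the factor is constant.

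An important case of this kind has an exact answer. Call a profile **concave** if the increments $\pi_k=p_k-p_{k-1}$ satisfy $\pi_1\ge\dots\ge\pi_m$.

***Theorem 5:*** *For a concave profile and $n\ge m$, the minimum probability that $n$ independent admissible votes span $\mathbb R^m$ is*

$$
\sum_{N\subseteq\{1,\dots,m\}}(-1)^{|N|}\Big(1-\sum_{k\in N}\pi_k\Big)^n. \tag{9}
$$

*It is attained when each classifier casts a hard vote for class $k$ with probability $\pi_k$.*

*Proof:* These hard votes are admissible, because a $k$-dimensional subspace contains at most $k$ ideal vectors. They span exactly when every class occurs. Inclusion–exclusion gives (9).

For the lower bound, first suppose that all votes lie in a finite set $E$. This set spans $\mathbb R^m$ because $p_{m-1}<1$. Let $F(\nu_1,\dots,\nu_n)$ be the spanning probability for independent votes with distributions $\nu_i$. It extends to a symmetric multilinear form. We use two known facts.

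- Let $f$ be a monotone submodular function with $f(\emptyset)=0$. Each vertex of the polytope $\{\nu\ge0:\nu(Y)\le f(Y)\text{ for all }Y\subseteq E,\ \nu(E)=f(E)\}$ consists of the successive increments of $f$ along an ordering of $E$ [12].
- The polynomial $F(x,\dots,x)$ is Lorentzian [7, proof of Theorem 5.1]. Its multilinear form therefore satisfies, for nonnegative arguments [9, Section 4.1],

$$
F(\nu,\nu',\nu_3,\dots,\nu_n)^2\ge F(\nu,\nu,\nu_3,\dots,\nu_n)\,F(\nu',\nu',\nu_3,\dots,\nu_n). \tag{10}
$$

By concavity, $f(Y)=p_{\operatorname{rank}Y}$ is monotone and submodular. Its polytope is the set of admissible distributions on $E$. Each vertex places the masses $\pi_1,\dots,\pi_m$ on a basis.

By multilinearity, the minimum $\beta$ of $F$ is attained at a tuple of vertices. We have $\beta>0$, since each vote leaves any proper subspace with positive probability. Among the minimizing tuples of vertices, choose one that maximizes the sum of the squared multiplicities of its entries.

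Suppose this tuple contains distinct vertices $\nu$ and $\nu'$. The left side of (10) is $\beta^2$, and both factors on the right are at least $\beta$. Both factors therefore equal $\beta$. One of these two minimizing tuples has a larger sum of squared multiplicities, a contradiction. So all entries coincide, and $\beta$ equals (9).

For general distributions $\mu_i$, let $\hat\mu_i$ be independent empirical distributions, each based on $M$ draws. Then $\mathbb EF(\hat\mu_1,\dots,\hat\mu_n)=F(\mu_1,\dots,\mu_n)$. Linear subspaces form a class of finite VC dimension, so $\hat\mu_i(U)\to\mu_i(U)$ uniformly in $U$, almost surely.

Let $\rho$ be uniform on $2m$ points of $\Delta$, any $m$ of which are linearly independent. For $1\le k<m$, it gives each $k$-dimensional subspace mass at most $k/(2m)\le p_k/2$. For fixed $0<\varepsilon<1$, the distributions $(1-\varepsilon)\hat\mu_i+\varepsilon\rho$ are thus all admissible with probability tending to 1. The mixing changes $F$ by at most $n\varepsilon$. Apply the finite case, let $M\to\infty$, and then let $\varepsilon\to0$. ∎

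*Discussion:* For $p_k=k/m$, both (1) and (9) describe the uniform coupon collector. For every concave profile, (9) is the best possible replacement for (1), at every target probability.

## 4 Examples

### 4.1 Setup

We compare $n_{\rm BC}$ and $n^*$ analytically on three profiles.

- **Profile I** has $m=4$ and $(p_1,p_2,p_3)=(0.4,0.7,0.9)$.
- **Profile II** has $q_j=j\log_2(2j)/(m\log_2(2m))$.
- **Profile III** follows the marks on a ruler. Let $v(r)$ be the exponent of 2 in $r$. For $2^s\le j<2^{s+1}$ with $j\le m$, put

$$q_j=\max_{\ell+1-s\le r\le\ell+1}2^{2v(r)-r}.$$

Profiles I and II are concave, the latter because $x\log_2(2x)$ is convex. In Profile III, the $q_j$ are positive and nondecreasing. They are at most 1 because $2v(r)\le r$, and the term $r=2$ gives $q_m=1$.

### 4.2 Results

**Table 2: Recommended and optimal sizes**

| Profile | $n_{\rm BC}$ | $n^*$ |
|---|---|---|
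| I | 73 | 66 |
| II | $\Theta(m\log m\log\log m)$ | $\Theta(m\log m)$ |
| III | $\Theta(m\log m)$ | $\Theta(m)$ |

For Profile I, formula (1) gives the failure probability $2(0.9)^n-\frac{10}{7}(0.7)^n+\frac12(0.4)^n$. By Theorem 5, the true worst case lies between $0.9^n$ and $0.9^n+3(0.8)^n$. This gives the first row. The other two rows are extremal, as the next proof shows.

***Theorem 6:*** *As $m\to\infty$, the supremum of $n_{\rm BC}/n^*$ is $\Theta(\log m)$ over all profiles and $\Theta(\log\log m)$ over concave profiles.*

*Proof:* Theorems 1 and 2 give $n_{\rm BC}/n^*=O(\mathrm{Area}/\mathrm{Rect})$. By (2), this is $O(\log m)$.

For a concave profile, $q_j/j$ is nondecreasing. The heights are then nonincreasing, so $h_s\le\mathrm{Rect}/(s+1)$ and the ratio is $O(\log\log m)$. Profile II has $h_s=m\log_2(2m)/(s+1)$. Hence

$$\mathrm{Stair}=\mathrm{Rect}=m\log_2(2m),\qquad \mathrm{Area}=\Theta(m\log m\log\log m).$$

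Theorems 1, 2 and 4 give the second row of Table 2, which settles the concave case.

For Profile III, write $r=\ell+1-s$. Then $h_s=2^{\ell+1-g_r}$, where

$$g_r=\max_{r\le r'\le\ell+1}\big(2v(r')-(r'-r)\big)\ge2v(r).$$

Any $k$ consecutive positive integers include a multiple of a power of two larger than $k/2$. Any $k$ consecutive heights therefore include one that is at most $8m/k^2$. Thus

$$\mathrm{Stair}\le\sum_{k\ge1}8m/k^2<14m,$$

and Theorem 4 gives $n^*=\Theta(m)$.

To bound the area from below, replace the maximum in $g_r$ by a sum of positive parts. Each $r'$ then contributes at most $v(r')(2v(r')+1)$ to $\sum_rg_r$. At most $(\ell+1)2^{-u}$ indices satisfy $v(r')\ge u$. Hence

$$\sum_{r=1}^{\ell+1}g_r\le(\ell+1)\sum_{u\ge1}(4u-1)2^{-u}=7(\ell+1).$$

The arithmetic–geometric mean inequality gives $\mathrm{Area}\ge m(\ell+1)/128$. Every height is at most $2m$, so $n_{\rm BC}=\Theta(m\log m)$ by Theorem 1. ∎

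*Discussion:* In Profile III, a constant fraction of the heights have order $m$. The bound $\max_s(s+1)h_s$ from Section 2 therefore also has order $m\log m$. Both earlier methods ask for a superlinear ensemble, although a linear one suffices for all independent classifiers with this profile.

## 5 Conclusion & Future Work

The formula of Bektas and Can is the exact guarantee for classifiers that may react to earlier votes. Independence lowers the required size by a factor of at most order $\log m$, and this factor is attained. For generic votes, the optimal size is the largest rectangle under the histogram, up to a constant. For concave profiles, it is given exactly by a coupon collector with unequal probabilities.

For arbitrary votes, a factor $O(\log\log m)$ still separates the bounds on some profiles. We do not know whether $n^*=O(\mathrm{Rect})$ always holds. The constants in Theorems 2–4 are large, so only Theorem 5 gives a useful saving for small $m$. Our results concern the rank of the votes on one instance. Relating them to accuracy, when weights are shared across a stream, is a separate problem.
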